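# Quantum Signal Processing Learns from Dense Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training theory for quantum signal processing (QSP) from uniformly random phases has been confined to sparse data, where the samples evolve independently. We prove a learning theorem for dense data. The algorithm is gradient flow with Gaussian noise and weight decay toward the random starting point, and the inputs form a regular grid on a fixed interior interval. For every fixed accuracy, a depth-$d$ circuit learns every $[-1,1]$-valued target with root-mean-square slope $O(\sqrt d)$ from $O(\sqrt d)$ noisy samples, in a rescaled time independent of $d$. The guarantee concerns the expected test error at a uniformly random stopping time. The target class contains typical random circuits of the same depth, and the sample size has the optimal order in $d$ for this class. Two results give the proof. The noisy flow nearly attains the global optimum of the regularized loss at every density $n\ge\sqrt{d+1}$. Moreover, a random circuit can be turned into any such target by moving its phases by $O(d^{-3/4})$ in root mean square. The constants depend on the accuracy and are very large.

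## Introduction

A learning model has to fit its data and predict between them. Wang and Liu [1] showed that QSP with uniformly random phases is a setting in which training can be followed while the tangent kernel evolves. At depth $d$, inputs interact over an angular distance $d^{-1/2}$. When $n^{3/2}(1+\log n)\ll\sqrt d$, they proved that the $n$ samples obey independent scalar flows. In their simulations, however, the error between training points falls substantially only when $n\gtrsim\sqrt d$. Generalization therefore appears in the coupled regime, which their theorem does not reach.

Success in that regime is not evident. Phase-finding algorithms use structured starts because random ones get stuck [2,3]. Poppel *et al.* [4] observe that gradient descent from random gates rarely fits full-degree targets on dense grids, and they trace this to severe ill conditioning. General bounds for noisy nonconvex optimization are exponential in the dimension [5]. Better guarantees for noisy training use convexity in the distribution of neurons [6] or a lower bound on the tangent kernel [7]. QSP has fixed width, and its kernel is singular once the samples outnumber the phases.

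We show that noisy training with weight decay nevertheless learns, to any fixed accuracy, all bounded targets that vary on the scale $d^{-1/2}$. This is the scale on which a random circuit itself varies [1,8]. The proof does not freeze the kernel or bound its smallest eigenvalue. It shows that the parameter space near a random point has an approximately local structure indexed by the input, even though every phase acts on every input. It then shows that this neighborhood is universal.

## QSP with noisy training

Write $x=\cos\theta$, with $\theta$ in a fixed closed interval $\Theta\subset(0,\pi/2)$. The circuit and its response are

$$
U=e^{i\phi_0Z}\prod_{j=1}^d\big[e^{i\theta X}e^{i\phi_jZ}\big],\qquad g=\operatorname{Re}\langle0|U|0\rangle .
$$

Put $M=d+1$ and $N=\sqrt M$. Draw $\psi_0,\dots,\psi_d$ independently and uniformly from $[0,2\pi)$, and set

$$
\phi=\psi+z/N,\qquad z\in\mathbb R^M .
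$$

We write $U(\theta;z)$ and $g(\theta;z)$. The inputs $\theta_a$ are the midpoints of $n$ equal subintervals of $\Theta$. The labels $y_a\in[-1,1]$ are independent of $\psi$ and of the training noise. Define

$$
L(z)=\frac1{2n}\sum_a[g(\theta_a;z)-y_a]^2,\qquad H(z)=NL(z)+\frac\lambda2|z|^2 .
$$

Training is the Langevin flow

$$
dz=-\nabla H(z)\,d\tau+\sqrt{2/\beta}\,d\mathfrak B_\tau,\qquad z(0)\sim\gamma=\mathcal N\big(0,(\beta\lambda)^{-1}I\big),\tag{1}
$$

where $\mathfrak B$ is a Brownian motion and $z(0)$ is drawn independently. The initial phases $\phi(0)$ are thus exactly independent and uniform. In the time $t=\tau/N$, Eq. (1) is the flow $\dot\phi=-\nabla_\phi L$ of Ref. [1], with weight decay $\lambda N(\phi-\psi)$ and temperature $1/(\beta N)$ added.

The targets may depend on $d$. They belong to the class

$$
\mathcal F_B=\Big\{f:\Theta\to[-1,1]\text{ absolutely continuous}:\ \int_\Theta|f'|^2d\theta\le B^2M\Big\}.
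$$

A fixed smooth target lies in $\mathcal F_1$ for large $d$. By Eq. (S2) below, an independent random depth-$d$ circuit lies in $\mathcal F_B$ with probability at least $1-2/B^2$. The test error is

$$
\mathcal R(z)=\frac1{|\Theta|}\int_\Theta[g(\theta;z)-f(\theta)]^2d\theta .
$$

All constants may depend on $\Theta$. Expectations include the initial phases, the labels, and the training noise.

## Provable learning from dense data

**Theorem 1 (learning).** *For all $B,\varepsilon>0$ there are positive constants $\lambda,\beta,T_0,w_0,d_0$ with the following property. Let $d\ge d_0$, $f\in\mathcal F_B$, and $n\ge w_0N$. Let the labels be independent, with $\mathbb Ey_a=f(\theta_a)$. Then for every $T\ge T_0$ the flow (1) satisfies*

$$
\frac1T\int_0^T\mathbb E\,\mathcal R(z(\tau))\,d\tau\le\varepsilon .
$$

The model has quadratically more parameters than the samples it needs. The theorem combines an optimization statement with an approximation statement.

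**Theorem 2 (global optimization).** *For all $\lambda,\varepsilon>0$ and all sufficiently large $\beta$ there are $T_0,d_0$ such that, for $d\ge d_0$, $n\ge N$, arbitrary labels in $[-1,1]$, and $T\ge T_0$,*

$$
\frac1T\int_0^T\mathbb E\,L(z(\tau))\,d\tau\le\mathbb E\min_z\Big[L(z)+\frac{\lambda|z|^2}{2N}\Big]+\varepsilon .
$$

**Theorem 3 (universality near a random circuit).** *For all $B,\varepsilon>0$ there are $C,d_0$ with the following property. Let $d\ge d_0$, and let $F:\Theta\to SU(2)$ be absolutely continuous with $\int_\Theta\|F'\|^2d\theta\le B^2M$. Then there is $z=z(\psi)$ with*

$$
\mathbb E|z|^2\le CN,\qquad \mathbb E\int_\Theta\|U(\theta;z)-F(\theta)\|\,d\theta\le\varepsilon .
$$

In Theorem 3 the phases move by $O(d^{-3/4})$ in root mean square. Their total Euclidean displacement, $O(d^{-1/4})$, also vanishes.

We outline the argument here and give the proofs in the Supplemental Material.

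(i) Divide the inputs into windows of length $K/N$, with $K$ large and fixed. The frame sums of Ref. [1] couple separated intervals weakly in operator norm. Each typical window therefore has a parameter subspace of bounded dimension that controls its outputs and barely affects the rest.

(ii) Suppose the loss exceeds the regularized optimum. Copying the optimum's coordinates in one such subspace then lowers $H$, for a positive fraction of the windows. The barrier to this move does not grow with $d$. Free-energy dissipation forbids many such moves from staying available, which gives Theorem 2. This last principle goes back to Holley [9] and underlies recent work on locally stationary distributions [10,11].

(iii) For Theorem 3, small phase changes turn random blocks into very accurate programmable gates on a sparse set of input patches. We build the target one set of patches at a time. On the patch being built, the gates add coherently, while elsewhere they add like a random walk. The accumulated error is therefore a slowly varying factor, and the two ends of the circuit cancel it.

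Both occurrences of $\sqrt d$ in Theorem 1 are necessary, in the following sense.

**Proposition 4 (limits).** *(a) If $n\le\frac12BN\sqrt{|\Theta|}$, every estimator has expected test error at least $1/3$ on some $f\in\mathcal F_B$, even with noiseless labels. (b) For all $\lambda,\varepsilon>0$ there is $B'$ such that the output of Eq. (1) has expected squared $L^2$ distance at most $\varepsilon$ from $\mathcal F_{B'}$. This holds for all $d,n,\beta,\tau$ and all labels.*

## Discussion and outlook

The correlation length of a random QSP circuit determines what the trained circuit can learn. Under Eq. (1) with depth-independent constants, every target on that scale is learned, and by Proposition 4(b) no essentially larger class is. This is consistent with the failures in Ref. [4], which concern high accuracy and targets of degree $d$.

The theorems describe scaling with depth at fixed accuracy, and their constants are far from practical. They use continuous time, exact gradients, and a regular grid. Noise and weight decay are both used in the proof. It remains open whether plain gradient flow reaches small loss on dense data, and whether the time can be polynomial in $1/\varepsilon$.

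## End Matter

*Frame representation.* We use the axes of Ref. [1], evaluated at $\psi$. If $U_{\le j}$ is the product through the $j$th phase gate, then $U_{\le j}ZU_{\le j}^\dagger=\boldsymbol n_j(\theta)\cdot\boldsymbol\sigma$. Commuting the phase changes to the left gives

$$
U(\theta;z)=\prod_{j=0}^d e^{iz_j\boldsymbol n_j(\theta)\cdot\boldsymbol\sigma/N}\;U(\theta;0)=\mathcal E(x^\theta)\,U(\theta;0).\tag{2}
$$

Here $x^\theta$ is the polygonal path with increments $z_j\boldsymbol n_j\cdot\boldsymbol\sigma/N$. The matrix $\mathcal E(x)$ is the final value of the solution of $d\mathcal E=i\mathcal E\,dx$ started at $I$.

*Decay of correlations.* The paired transfer matrix of Ref. [1] gives, for $j\ge i$,

$$
\mathbb E[\boldsymbol n_j(\theta)\boldsymbol n_j(\theta')^{\mathsf T}\mid\psi_0,\dots,\psi_{i-1}]=R_i(\theta)\,(\mathcal T^{j-i}E_0)\,R_i(\theta')^{\mathsf T}.\tag{3}
$$

Here $R_i$ is the Bloch rotation of the gates preceding the $i$th phase gate. In the basis $E_0=\operatorname{diag}(0,0,1)$, $E_1=\operatorname{diag}(1,1,0)/\sqrt2$,

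$$
\mathcal T=\begin{pmatrix}a&b/\sqrt2\\ b/\sqrt2&(1+a)/2\end{pmatrix},\qquad a=\cos2\theta\cos2\theta',\quad b=\sin2\theta\sin2\theta' .
$$

This symmetric contraction has $\det(I-\mathcal T)=2\sin^2(\theta-\theta')\sin^2(\theta+\theta')$. Since $|b|\le1-|a|$, it also has $\det(I+\mathcal T)\ge1-|a|$. Hence, on $\Theta$,

$$
\|\mathcal T^k\|\le e^{-ck(\theta-\theta')^2}.\tag{4}
$$

# Supplemental Material

## Conventions

For a random variable, $Y\lesssim a$ means $(\mathbb E|Y|^q)^{1/q}\le C_qa$ for every finite $q$. An unmarked matrix norm is the operator norm. All selections below are taken measurably.

For $\Lambda=1,2,4,\dots$, partition $\Theta$ from its left end into *$\Lambda$-intervals* of length $\Lambda/N$. The last may be shorter. A measure $\mu$ on $\Theta$ is *admissible* if each $1$-interval has mass at most $C$. Examples are $N\,d\theta$ and, for $n\ge N$, the measure $(N/n)\sum_a\delta_{\theta_a}$. For a random function $v$, put

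$$
[v]_q=\Big(N^{-1}\,\mathbb E\int|v|^qd\mu\Big)^{1/q}.
$$

A *block* is a product of $\ell$ consecutive layers. It equals $e^{i\theta X}$ times a QSP circuit with $\ell$ phases. The leading factor rotates all axes at a given $\theta$ together and has bounded derivative. The estimates below therefore also hold for blocks, with $M$ replaced by $\ell$.

Fix $\alpha=10^{-4}$, $1/p=1/2+\alpha/2$, and $1/p'=1/2-\alpha/4$. The $p$-variation of a path is denoted $\|x\|_p$.

## S1. Perturbations of a random circuit

Pad $\{0,\dots,d\}$ to a power of two, and let $\mathcal D_k$ be its partition into $2^k$ dyadic intervals. Every interval is a union of at most two dyadic intervals from each level. Thus the increments $x(D)$ of a polygon satisfy

$$
\|x\|_p\le2\sum_k\Big(\sum_{D\in\mathcal D_k}|x(D)|^p\Big)^{1/p},\tag{S1}
$$

and likewise for $p'$. Define the linear feature map

$$
\Phi_\theta z=\Big(\frac{2^{\alpha k}}N\sum_{j\in D}z_j\boldsymbol n_j(\theta)\Big)_{k,\;D\in\mathcal D_k}.
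$$

Hölder's inequality and Eq. (S1) give $\|x^\theta\|_p\le C|\Phi_\theta z|$. Cauchy–Schwarz gives $\|\Phi_\theta\|\le C$.

Since $1/p+1/p'>1$, Young's inequality [12] states that

$$
\Big\|\int Q\,dx\Big\|_p\le C\big(\sup\|Q\|+\|Q\|_{p'}\big)\|x\|_p .
$$

The same bound holds for sums, and $\|Q\|_{p'}\le\|Q\|_p$.

**Lemma 1.** *Let $x$ be a Hermitian path, $y$ a matrix path, and $\varpi=(1+\|x\|_p)\|y\|_p$. Suppose that $y$ is Hermitian or that $\varpi\le c$. Then $\mathcal E(x+y)-\mathcal E(x)$ is a term linear in $y$, of norm at most $C\varpi$, plus a remainder of norm at most $C\min(\varpi,\varpi^2)$.*

*Proof.* Young's inequality bounds the $k$th iterated integral of $y$ by $(C\|y\|_p)^k$. This proves the case $x=0$ for small $y$, and unitarity covers large Hermitian $y$. Applying that case on subintervals shows that the unitary path $\mathcal E_s(x)$ has $p$-variation at most $C\|x\|_p$. Finally, $\mathcal E(x+y)=\mathcal E(\tilde y)\mathcal E(x)$ with $\tilde y=\int\mathcal E_s\,dy\,\mathcal E_s^{-1}$, and $\|\tilde y\|_p\le C\varpi$. ∎

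**Lemma 2.** *(a) Let $\xi\sim\mathcal N(0,aI)$, $0\le a\le1$, be independent of $\psi$. There is $Y_1(\theta)\lesssim1$ such that the following holds for all $\delta,h$, with $Y=Y_1(\theta)(1+|\Phi_\theta\delta|)$ and $\varpi=Y|\Phi_\theta h|$. The difference $U(\theta;\xi+\delta+h)-U(\theta;\xi+\delta)$ is a term linear in $h$, of norm at most $\varpi$, plus a remainder of norm at most $\min(\varpi,\varpi^2)$.*

*(b) There is $1\le Y_2(\theta)\lesssim1$ such that for all $z$, with $Y=Y_2(\theta)(1+|\Phi_\theta z|)^2$, and all complex $\zeta$ with $N|\zeta|Y\le1$,*

$$
\|U(\theta+\zeta;z)-U(\theta;z)\|\le N|\zeta|Y .
$$

*Proof.* In (a), the noise conjugates the $j$th axis by $Q_j=\prod_{k\le j}e^{i\xi_k\boldsymbol n_k\cdot\boldsymbol\sigma/N}$. In (b), $U_{\le j}(\theta+\zeta)=Q_jU_{\le j}(\theta)$, where

$$
Q_j=\prod_{k=1}^je^{i\zeta\boldsymbol m_k\cdot\boldsymbol\sigma},\qquad \boldsymbol m_k\cdot\boldsymbol\sigma=U_{\le k-1}XU_{\le k-1}^\dagger .
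$$

Averaging over $\psi_{k-1}$ shows that the unit vectors $\boldsymbol m_k$ are martingale differences.

Take $|\zeta|\le2/N$. In both cases, each factor of $Q_j$ is $I$, plus a term $\lesssim1/M$, plus a martingale difference $\lesssim1/N$. Burkholder's and Grönwall's inequalities give $\|Q_j-Q_k\|\lesssim(|j-k|/M)^{1/2}$. Since $p'>2$, Eq. (S1) yields $\|Q\|_{p'}\lesssim1$.

For (a), write Eq. (2) at $\psi+\xi/N$, and apply Young's inequality and Lemma 1.

For (b), Cauchy's formula on $|\zeta|=2/N$ gives $\|Q(\zeta)\|_{p'}\le Y_0N|\zeta|$ for all $|\zeta|\le1/N$, with $1\le Y_0\lesssim1$. When $Y_0N|\zeta|\le1$, Young's inequality gives $\|x^{\theta+\zeta}-x^\theta\|_p\le CY_0N|\zeta|\,\|x^\theta\|_p$. Lemma 1 completes the proof. ∎

The same martingale gives $\partial_\theta U\,U^{-1}=i\sum_k\boldsymbol m_k\cdot\boldsymbol\sigma$ at $z=0$. Therefore

$$
\mathbb E\|\partial_\theta U(\theta;0)\|^2=d .\tag{S2}
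$$

## S2. Locality of the frame operator

Let $G(\theta,\theta')=\Phi_\theta\Phi_{\theta'}^*$, and let $\mu$ be admissible. For a set $I$, let $\Phi_I$ map $z$ to the function $\theta\mapsto\Phi_\theta z$ in $L^2(I,\mu)$. Put $G_{II'}=\Phi_I\Phi_{I'}^*$.

**Lemma 3.** *(a) $\|G(\theta,\theta')\|_{\rm HS}\lesssim(1+N|\theta-\theta'|)^{-1+4\alpha}$. (b) If $I,I'$ are distinct nonadjacent $\Lambda$-intervals, then $\|G_{II'}\|\lesssim\Lambda^{-1/10}$.*

*Proof.* (a) Let $S_D=\sum_{j\in D}\boldsymbol n_j(\theta)\boldsymbol n_j(\theta')^{\mathsf T}$. Reveal the phases in groups of $b=\lceil|\theta-\theta'|^{-2}\rceil$. By Eqs. (3) and (4), the conditional mean of $S_D$ at the start of $D$ is $O(b)$, and so is each later martingale increment. Hence $\|S_D\|\lesssim\min(|D|,\sqrt{|D|b})$.

The blocks of $G$ are $2^{\alpha(k+k')}S_{D\cap D'}/M$. With $u=N|\theta-\theta'|$, we obtain

$$
\|G\|_{\rm HS}^2\le C\sum_k2^{4\alpha k}\sum_{D\in\mathcal D_k}\frac{\|S_D\|^2}{M^2}\lesssim\sum_k2^{4\alpha k}\min(2^{-k},u^{-2})\le C(1+u)^{-2+8\alpha}.
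$$

In particular, $\|G_{II}\|_{\rm HS}\lesssim\Lambda^{1/2}$ for every $\Lambda$-interval.

(b) Divide the layers into consecutive groups of length $\lceil M\Lambda^{-7/4}\rceil$, with coordinate projectors $\Pi_k$. Then $G_{II'}=\sum_kX_k$, where $X_k=\Phi_I\Pi_k\Phi_{I'}^*$. Cauchy–Schwarz gives

$$
\|\Phi_I\Pi_k\|^2,\ \|\Phi_{I'}\Pi_k\|^2\le C\Lambda\sum_l2^{2\alpha l}\min(2^{-l},\Lambda^{-7/4})\le\kappa:=C\Lambda^{-3/4+4\alpha}.
$$

Consequently $\|X_1\|\le\kappa$, and

$$
\sum_kX_kX_k^*\le\kappa G_{II},\qquad\sum_kX_k^*X_k\le\kappa G_{I'I'} .\tag{S3}
$$

For $k\ge2$, let $\bar X_k$ be the conditional mean of $X_k$ given the groups up to $k-2$. Factor $\Phi_\theta$ as the map $z\mapsto(z_j\boldsymbol n_j(\theta))_j$ followed by a deterministic summation operator. The calculation in (a) bounds the Schatten $4$-norm of that operator by $C$. Equations (3) and (4) then give $\|\bar X_k\|_{\rm HS}\le C\Lambda e^{-c\Lambda^{1/4}}$. The sum of these norms is $O(1/\Lambda)$.

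The operators $D_k=X_k-\bar X_k$ are martingale differences along even $k$, and also along odd $k$. For $q\ge2$, the noncommutative Burkholder–Gundy inequality [13] states that

$$
\mathbb E\Big\|\sum D_k\Big\|_{S_q}^q\le C_q\,\mathbb E\Big[\Big\|\sum D_kD_k^*\Big\|_{S_{q/2}}^{q/2}+\Big\|\sum D_k^*D_k\Big\|_{S_{q/2}}^{q/2}\Big].
$$

For $q\ge4$, the norms on the right are at most Hilbert–Schmidt norms. Use $D_kD_k^*\le2X_kX_k^*+2\bar X_k\bar X_k^*$, its counterpart for $D_k^*D_k$, and Eq. (S3). This gives $\|G_{II'}\|\lesssim(\kappa\Lambda^{1/2})^{1/2}\le C\Lambda^{-1/10}$. ∎

A *$\Lambda$-box* is a product $I\times I'$ of distinct nonadjacent $\Lambda$-intervals whose parents are adjacent. Each $I$ has at most three partners. The boxes, together with the products of equal or adjacent $1$-intervals, partition $\Theta^2$. Let $G^\Lambda$ be the integral operator with kernel $G$ restricted to any fixed collection of $\Lambda$-boxes.

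**Lemma 4.** *(a) Suppose a random function $v$ has $\int_I|v|^2d\mu\le\Lambda$ on every $\Lambda$-interval. Then $[G^\Lambda v]_2\le C\Lambda^{-1/10}$ and $[G^\Lambda v]_3\le C\Lambda^{-1/25}$. In particular, $[Gv]_2\le C$ if $|v|\le1$.*

*(b) For any random $z$ and $1\le q<2$, $[\Phi z]_q\le C_q(\mathbb E|z|^2/N)^{1/2}$.*

Both $v$ and $z$ may depend on $\psi$.

*Proof.* The first bound follows from Lemma 3(b). Lemma 3(a) and Cauchy–Schwarz give $[G^\Lambda v]_6\le C\Lambda^{4\alpha}$, and interpolation gives the second bound.

For (b), let $\omega(\theta)$ be a large constant plus the sum of $\|G_{II'}\|$ over the boxes with $\theta\in I$. Then $\omega(\theta)\lesssim1$ and $\langle v,Gv\rangle\le\int\omega|v|^2d\mu$. By duality, $\int|\Phi_\theta z|^2\omega^{-1}d\mu\le|z|^2$. Now apply Hölder's inequality. ∎

*Windows.* Fix a small $\eta>0$ and then a large power of two $K$. A *window* is a $K$-interval $J$. Its *core* $J^\circ$ consists of the points at distance at least $\eta K/N$ from its endpoints. Call $J$ *good* if both of the following hold.

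- $\|G_{JJ}\|_{\rm HS}\le K$.
- The sum of $\|G_{II'}\|$ over boxes with $\Lambda\ge\eta K/4$ and $I\cap J\ne\emptyset$ is at most $\eta^2$.

By Lemma 3, a window is bad with probability at most $C_\eta K^{-1/10}$. For good $J$, let $P_J$ be the spectral projector of $\Phi_{J^\circ}^*\Phi_{J^\circ}$ onto $[\eta,\infty)$. For bad $J$, put $P_J=0$. Then $\operatorname{rank}P_J\le K^2/\eta^2$. Every $h\in\operatorname{ran}P_J$ has the form

$$
h=\Phi_{J^\circ}^*v,\qquad\|v\|^2\le|h|^2/\eta .\tag{S4}
$$

Each box either lies in a single square $J\times J$ or avoids all such squares. A box that joins $J^\circ$ to the complement of $J$ has $\Lambda\ge\eta K/4$. Schur's test therefore bounds the off-diagonal part of $(G_{J^\circ J'^\circ})$, over good windows, by $\eta^2$ in norm. For all $z$ and all $h_J\in\operatorname{ran}P_J$, it follows that

$$
\Big|\sum_Jh_J\Big|^2\le(1+\eta)\sum_J|h_J|^2,\qquad\sum_J|P_Jz|^2\le(1+\eta)|z|^2,\tag{S5}
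$$

$$
\sum_{J\text{ good}}\|\Phi_{J^\circ}(1-P_J)z\|^2\le2\eta|z|^2,\qquad\sum_{J\text{ good}}\Big\|\Phi_{J^\circ}\sum_{J'\ne J}h_{J'}\Big\|^2\le\eta^3\sum_J|h_J|^2 .\tag{S6}
$$

The first and last of these four bounds use Eq. (S4), and the second is dual to the first. For the third, the Gram matrix of the maps $\Phi_{J^\circ}(1-P_J)$ has diagonal blocks of norm at most $\eta$. Its off-diagonal part is a compression of the one just bounded.

## S3. Global optimization

In this section $\mu=(N/n)\sum_a\delta_{\theta_a}$. For $A\subset\Theta$, put $\mathcal L_A(z)=\frac12\int_A(g-y)^2d\mu$. Thus $\mathcal L_\Theta=NL\le2N$.

### Proof, step 1: free energy

Condition on $\psi$ and the labels. Let $\rho_\tau$ be the law of $z(\tau)$, let $\nu\propto e^{-\beta H}$ be the Gibbs measure, and put $r_\tau=d\rho_\tau/d\nu$. The Fokker–Planck equation gives

$$
\frac d{d\tau}\Big[\mathrm{KL}(\rho_\tau|\gamma)+\beta\int\mathcal L_\Theta\,d\rho_\tau\Big]=-\frac1\beta\int|\nabla\log r_\tau|^2d\rho_\tau .
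$$

The bracket is nonnegative and is initially at most $2\beta N$. Hence

$$
\mathrm{KL}(\rho_\tau|\gamma)\le2\beta N,\qquad\int_0^\infty\!\!\int|\nabla\log r_\tau|^2d\rho_\tau\,d\tau\le2\beta^2N .\tag{S7}
$$

Talagrand's inequality [14] reads $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho|\gamma)/(\beta\lambda)$. We may therefore write

$$
z(\tau)=\xi+\delta,\qquad\xi\sim\gamma,\qquad\mathbb E|\delta|^2\le4N/\lambda,\tag{S8}
$$

where $\xi$ is independent of $\psi$, the labels, and $\tau$. From now on $\beta\lambda\ge1$, $N\ge K$, $\tau$ is uniform on $[0,T]$, and $z=z(\tau)$.

### Proof, step 2: a window move has little effect outside

Define

$$
\Delta_J=\sup\big\{|\mathcal L_{\Theta\setminus J}(z+h)-\mathcal L_{\Theta\setminus J}(z)|:\ h\in\operatorname{ran}P_J,\ |h|^2\le K/\eta\big\}.
$$

We claim that

$$
\mathbb E\sum_J\Delta_J\le C_{\eta,\lambda}\,NK^{-1/50}.\tag{S9}
$$

Choose maximizers $h_J=\Phi_{J^\circ}^*v_J$ as in Eq. (S4). Put $b_J(\theta)=\mathbf 1_{\theta\notin J}\Phi_\theta h_J$. For any signs $s_J$, possibly random, $\sum_Js_Jb_J$ is a sum of terms $G^\Lambda(\sum_Js_Jv_J)$ with $\Lambda\ge\eta K/4$. Lemma 4(a) gives

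$$
\Big[\sum_Js_Jb_J\Big]_2\le C_\eta K^{-1/10},\qquad\Big[\sum_Js_Jb_J\Big]_3\le C_\eta K^{-1/25}.\tag{S10}
$$

By Lemma 2(a), the move $h_J$ changes the loss at $\theta\notin J$ by

$$
\langle w_\theta,b_J(\theta)\rangle+O\big((Y|b_J(\theta)|)^{5/4}\big).
$$

Here $w_\theta$ does not depend on $J$, and $|w_\theta|\le CY$. Lemma 4(b) and Eq. (S8) give $[Y]_q\le C_{q,\lambda}$ for $q<2$.

For the linear terms, let $s_J$ be the sign of $\int\langle w,b_J\rangle d\mu$. Their absolute values then have expected sum at most $CN[Y]_{3/2}[\sum s_Jb_J]_3$. Equation (S10) bounds this quantity.

For the remainders, regard $b=(b_J)_J$ as a sequence. Averaging Eq. (S10) over independent signs gives $[\|b\|_{\ell^2}]_2\le C_\eta K^{-1/10}$. If $J$ is $k$ windows away from $\theta$, Lemma 3(a) gives $|b_J(\theta)|\lesssim C_\eta K^{4\alpha}k^{-1+4\alpha}$. Thus $\|b\|_{\ell^{9/8}}\lesssim C_\eta K^{4\alpha}$. The interpolation inequality

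$$
\|b\|_{\ell^{5/4}}\le\|b\|_{\ell^2}^{8/35}\|b\|_{\ell^{9/8}}^{27/35}
$$

and Hölder's inequality yield $[\|b\|_{\ell^{5/4}}]_4\le C_\eta K^{-1/50}$. The expected sum of the remainders is at most $CN\big([Y]_{20/11}[\|b\|_{\ell^{5/4}}]_4\big)^{5/4}$. This proves Eq. (S9).

### Proof, step 3: improving moves are rare

Let $\mathcal N_J$ be an $\eta$-net of the ball $\{h\in\operatorname{ran}P_J:|h|^2\le K/\eta\}$. It depends only on $\psi$ and has at most $C_{K,\eta}$ points. For $h\in\mathcal N_J$, let

$$
A_h=\big\{z:\ H(z+h)\le H(z)-1,\ \ H(z+sh)\le H(z)+K^2\text{ for }0\le s\le1\big\}.
$$

Call $J$ *improvable* if $z\in A_h$ for some $h\in\mathcal N_J$. With $r=r_\tau$,

$$
r(z)\le2r(z+h)+2|h|^2\int_0^1|P_J\nabla\sqrt r\,(z+sh)|^2ds .
$$

On $A_h$, the Gibbs density satisfies $\nu(z)\le e^{-\beta}\nu(z+h)$ and $\nu(z)\le e^{\beta K^2}\nu(z+sh)$. Integrating and translating gives

$$
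\rho_\tau(A_h)\le2e^{-\beta}+\frac K{2\eta}e^{\beta K^2}\int|P_J\nabla\log r|^2d\rho_\tau .
$$

By Eqs. (S5) and (S7), the expected number of improvable windows is at most

$$
C_{K,\eta}\,N\big(e^{-\beta}+\beta^2e^{\beta K^2}/T\big).\tag{S11}
$$

### Proof, step 4: comparison with the optimum

Below, $o(1)$ denotes a quantity made small, at fixed $\lambda$ and $\eta$, by choosing first $K$, then $\beta$, then $T$ large. It is uniform in $N\ge K$, in $n\ge N$, and in the labels.

Let $z^*$ minimize $H$. Since $H(z^*)\le H(0)$, we have $|z^*|^2\le4N/\lambda$. Put $h_J=P_J(z^*-\delta)$, so that

$$
z+h_J=\xi+z^*+(1-P_J)(\delta-z^*).\tag{S12}
$$

Call $J$ *regular* if it is good, is not improvable, and satisfies

$$
|h_J|^2\le K/\eta,\qquad|P_J(\xi+z^*)|^2\le K/\eta,\qquad\Delta_J\le K .
$$

We have $\mathbb E|P_J\xi|^2\le K^2/(\eta^2\beta\lambda)$. Markov's inequality and Eqs. (S5), (S8), (S9), and (S11) bound the expected number of irregular windows by $(C_\lambda\eta+o(1))N/K$. Each window carries loss at most $CK$.

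For regular $J$, take $h\in\mathcal N_J$ within $\eta$ of $h_J$. By convexity and Eq. (S12), for $0\le s\le1$,

$$
|z+sh|^2-|z|^2\le|P_J(z+h)|^2\le\big(|P_J(\xi+z^*)|+\eta\big)^2 .
$$

Thus $H$ rises by at most $C_{\eta,\lambda}K\le K^2$ along the segment. Since $J$ is not improvable, $H(z+h)>H(z)-1$. Therefore

$$
\mathcal L_J(z)\le1+\Delta_J+\mathcal L_J(z+h)+\frac\lambda2\big(|P_J(\xi+z^*)|+\eta\big)^2 .\tag{S13}
$$

Put $Y^*=Y_1(\theta)(1+|\Phi_\theta z^*|)$. Equation (S12), Lemma 2(a), and the bound $\min(1,x)\le\sqrt x$ give

$$
\mathcal L_J(z+h)\le\mathcal L_J(\xi+z^*)+C\eta K+C\int_{J^\circ}\sqrt{Y^*\big(|\Phi_\theta(1-P_J)(\delta-z^*)|+\eta\big)}\,d\mu .
$$

By Eq. (S6) and Lemma 4(b), the last two terms have expected sum at most $C_\lambda\eta^{1/4}N$.

Averaging each phase gate over $\xi$ gives $\mathbb E_\xi U(\theta;\xi+z^*)=e^{-1/(2\beta\lambda)}U(\theta;z^*)$. By unitarity, replacing $\xi+z^*$ by $z^*$ changes the expected total loss by at most $CN/\sqrt{\beta\lambda}$. Summing Eq. (S13) and using Eqs. (S5) and (S9), we obtain

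$$
\mathbb E\,L(z)\le\mathbb E\,H(z^*)/N+C_\lambda\eta^{1/4}+o(1).
$$

Choosing $\eta$ small first proves Theorem 2. ∎

## S4. Universality near a random circuit

### Proof, step 1: inserting a slow factor

**Lemma 5.** *For every $\varepsilon>0$ there are $K,C$ with the following property for large $M$. Let $\Gamma:\Theta\to SU(2)$ be random and constant on each $K$-interval. It may depend on $\psi$. Then some random $z$ satisfies*

$$
\mathbb E|z|^2\le CN,\qquad\mathbb E\int_\Theta\|U(\theta;z)-\Gamma(\theta)U(\theta;0)\|\,d\theta\le\varepsilon .
$$

*Proof.* We first insert a constant $e^{i\boldsymbol a\cdot\boldsymbol\sigma}$, with $|\boldsymbol a|\le\pi$. Fix large integers $m,b$, and put $\ell_k=\lfloor Mb^{k-m-1}\rfloor$ for $1\le k\le m$. For $\ell_k\le j<2\ell_k$, set

$$
\frac{z_j^{\boldsymbol a}}N=\frac1{c_0m\sqrt{\ell_k}}\int_\Theta\boldsymbol a\cdot\boldsymbol n_j(\theta')\,d\theta',\qquad c_0=\frac13\int_1^2\!\!\int_{\mathbb R}e^{-4su^2/3}du\,ds .
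$$

Set the other coordinates to zero. The $k$th piece $x_k$ of the path $x^\theta$ has total increment $X_k\boldsymbol a\cdot\boldsymbol\sigma/m$, where

$$
X_k=\frac1{c_0\sqrt{\ell_k}}\sum_{\ell_k\le j<2\ell_k}\int_\Theta\boldsymbol n_j(\theta)\boldsymbol n_j(\theta')^{\mathsf T}d\theta' .
$$

Apply Lemma 4(a) to the first $2\ell_k$ layers and restrict to the layers $j\ge\ell_k$. This gives

$$
\mathbb E\int\sup_{\boldsymbol a}\|x_k\|_p^2\,d\theta\le C/m^2,\qquad\mathbb E\sup_{\boldsymbol a}|z^{\boldsymbol a}|^2\le C_{m,b}N .
$$

Now use Eq. (3) with $i=2\ell_{k-1}$, or with $i=0$ if $k=1$. At $\theta'=\theta$, the eigenvalue $1$ of $\mathcal T$ is simple, and $E_0$ projects onto $I/3$. The formula for $\det(I-\mathcal T)$ shows that this eigenvalue is $1-\frac43(\theta-\theta')^2+o((\theta-\theta')^2)$ nearby. For $j=s\ell_k$ and $\theta'=\theta+u/\sqrt{\ell_k}$, it follows that

$$
\mathcal T^{j-i}E_0=\tfrac13e^{-4(s-i/\ell_k)u^2/3}I+o(1).
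$$

Equation (S2) gives $\mathbb E\|R_i(\theta)R_i(\theta')^{\mathsf T}-I\|\le C|u|/\sqrt b$. Dominated convergence, justified by Eq. (4), shows that the conditional mean of $X_k$ is within $C/\sqrt b+o(1)$ of $I$ in $L^1(\mathbb P\times d\theta)$. Doob's inequality now gives

$$
\mathbb E\int\max_k\Big\|\frac1m\sum_{l\le k}(X_l-I)\Big\|d\theta\le C(m^{-1/2}+b^{-1/2})+o(1).
$$

By Lemma 1, straightening each $x_k$ changes $\mathcal E(x^\theta)$ by at most $C\sum_k\|x_k\|_p^2$, whose mean is $O(1/m)$. The resulting polygon has bounded mean length and is uniformly close to the straight path to $\boldsymbol a\cdot\boldsymbol\sigma$. It is then also close in $p$-variation, because

$$
\|x\|_p^p\le(2\sup|x|)^{p-1}\|x\|_1 .\tag{S14}
$$

Hence $\mathbb E\int\sup_{\boldsymbol a}\|\mathcal E(x^\theta)-e^{i\boldsymbol a\cdot\boldsymbol\sigma}\|d\theta\le\varepsilon/2$ for suitable $m,b$ and large $M$.

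For general $\Gamma$, take $\mu=N\,d\theta$, write $\Gamma=e^{i\boldsymbol a_J\cdot\boldsymbol\sigma}$ on $J$, and put $z=\sum_JP_Jz^{\boldsymbol a_J}$. Since $z^{\boldsymbol a}$ is linear in $\boldsymbol a$, we may apply Eqs. (S5) and (S6) to its three components. This gives $\mathbb E|z|^2\le C_{m,b}N$ and

$$
\mathbb E\sum_{J\text{ good}}\|\Phi_{J^\circ}(z-z^{\boldsymbol a_J})\|^2\le C_{m,b}\,\eta N .
$$

By Lemmas 2(a) and 4(b), the additional mean error on good cores is at most $C_{m,b}\eta^{1/4}$. The remaining inputs have expected length at most $C\eta+C_\eta K^{-1/10}$. Choose $\eta$ small and then $K$ large. ∎

### Proof, step 2: accurate gates near sparse centers

The next construction cancels errors to high order in the input, as in composite pulses and ensemble control [15,16]. Here the underlying gates are random and can only be perturbed slightly.

**Lemma 6.** *Let $\Omega$ be a sufficiently large integer, and let $0<s\le s_0(\Omega)$. Let centers $c\in\Theta$ be at least $2\Omega^7s$ apart, and let each $\boldsymbol t_c\in\mathbb R^3$ have length $0$ or $1$. There is a length, at most $s^{-2}$ and depending only on $s,\Omega$, for which a random block $V^0$ has a perturbation $V$ with the following properties.*

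*The phase change depends only on the block's own phases and the given data. Its expected squared norm is at most $C_\Omega s$. For $\theta$ outside a random exceptional set of expected length at most $\Omega^{-90}$:*

*(a) if $\theta=c+sv$ with $|v|\le1$, then $\|V(\theta)-e^{iv\boldsymbol t_c\cdot\boldsymbol\sigma}\|\le C|v|^{80}$;*

*(b) if $\theta$ is at least $\Omega^7s$ from every center, then $\|V(\theta)-V^0(\theta)\|\le C/\Omega$;*

*(c) $\|V'\|\le\Omega/s$ on $[\theta-s/2,\theta+s/2]$.*

We call $V$ a *gadget of unit $s$*.

*Proof.* The gadget consists of $O(\Omega)$ blocks of two kinds. At a center we write $\theta=c+sv$, with $v$ in the complex unit disk.

*Steering blocks.* These have $\ell=\lceil(s\Omega^3)^{-2}\rceil$ layers. Given vectors $|\boldsymbol a_c|\le\pi$, which may be random, change the phases by

$$
\delta\phi_j=\frac3\ell\sum_c\boldsymbol a_c\cdot\boldsymbol n_j(c).
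$$

Let $\mu$ be $\sqrt\ell\,d\theta$ plus counting measure on the centers. With $z=\sqrt\ell\,\delta\phi$, we have $\Phi_\theta z=3\sum_cG(\theta,c)\boldsymbol a_c$, where $\boldsymbol a_c$ is placed in the level-zero component. Lemma 4(a) gives $\mathbb E|\delta\phi|^2\le C/\sqrt\ell$, which proves the stated norm bound.

Consider the centers at distance at least $\Omega^7s$ from $\theta$. In units of $\ell^{-1/2}$, this distance is at least $\Omega^4$. Split their contribution to $\Phi_\theta z$ according to the size of the box containing $(\theta,c)$.

- For boxes with $\Lambda<\Omega^{500}$, Lemma 3(a) and the triangle inequality give a contribution $\lesssim\Omega^{2000\alpha-4}$.
- For the larger boxes, Lemma 4(a) bounds the norm $[\,\cdot\,]_2$ by $C\Omega^{-50}$.

So this contribution is at most $\Omega^{-2}$ outside a set of expected $\mu$-measure $C\Omega^{-96}\sqrt\ell$. Declare the points of that set exceptional. Also declare a point exceptional if $Y_2>\Omega^{1/4}$ there for any block of the gadget.

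At a center $c$, the center's own contribution to the path $x^c$ is $(3/\ell)\sum_{j<k}\boldsymbol n_j\boldsymbol n_j^{\mathsf T}\boldsymbol a_c$. The isotropy estimate of Ref. [1] states, uniformly on $\Theta$, that

$$
\mathbb E\max_{k\le\ell}\Big\|\sum_{j<k}(\boldsymbol n_j\boldsymbol n_j^{\mathsf T}-I/3)\Big\|^2\le C\ell .
$$

By Eq. (S14), this path is within $\Omega^{-2}$ of a straight line in $p$-variation, with probability tending to one as $s\to0$. Otherwise declare $c$ exceptional.

Lemmas 1 and 2(b) now give three facts at nonexceptional points.

- The steering block varies by $O(\Omega^{-2})$ on the complex disk of radius $s$.
- At a center, it equals $e^{i\boldsymbol a_c\cdot\boldsymbol\sigma}$ times its unperturbed value, up to $O(\Omega^{-2})$.
- At distance at least $\Omega^7s$ from all centers, it is within $O(\Omega^{-2})$ of its unperturbed value.

Thus one steering block produces any prescribed constant at each center. Two consecutive steering blocks produce $e^{i\boldsymbol a_c\cdot\boldsymbol\sigma}$ with phases continuous in $\boldsymbol a_c$, since the second can cancel the unperturbed value of the first.

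*Drift blocks.* These have $\lceil(s\Omega)^{-2}\rceil$ layers and are not perturbed. At a nonexceptional center, Lemma 2(b) and Cauchy's estimates give

$$
V_k(c+sv)V_k(c)^{-1}=I+iv\,\boldsymbol b_k\cdot\boldsymbol\sigma+O(\Omega^{-3/2}),\qquad|\boldsymbol b_k|\le C\Omega^{-3/4}.
$$

The martingale behind Eq. (S2) gives $\mathbb E|\boldsymbol b_k|^2\ge\Omega^{-2}$ and $\mathbb E|\boldsymbol b_k|^4\le C\Omega^{-4}$. By the Paley–Zygmund inequality and independence, a group of $C\Omega$ drift blocks has $\sum_k|\boldsymbol b_k|\ge1$, except with probability $e^{-c\Omega}$. Declare the center exceptional if this fails.

Choose signs greedily, with bounded partial sums, so that $\sum_k\pm|\boldsymbol b_k|=|\boldsymbol t|+O(\Omega^{-3/4})$. Use steering blocks to cancel $V_k(c)$ and to conjugate $\boldsymbol b_k$ onto the axis of $\boldsymbol t$ with the chosen sign. If $\boldsymbol t=0$, use any fixed axis. The product is the *signal gate* $e^{iv\boldsymbol t\cdot\boldsymbol\sigma}$, up to $O(\Omega^{-1/2})$ on the unit disk. At exceptional centers, make arbitrary choices.

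*Exact cancellation.* Consider the functions $e^{ikv\sigma}\sigma'e^{-ikv\sigma}$, where $\sigma,\sigma'$ are distinct Pauli matrices and $|k|\le40$. Their span contains $\cos(2kv)$ and $\sin(2kv)$ times every Pauli matrix. We can therefore choose $240$ of them, $A_1,\dots,A_{240}$, whose Taylor polynomials of degree below $80$ form a basis of the traceless Hermitian polynomials of such degree. For $w_c\in\mathbb R^{240}$, build the word

$$
e^{iv\boldsymbol t_c\cdot\boldsymbol\sigma}\prod_{i=1}^{240}e^{iw_{c,i}A_i(v)}
$$

from a bounded number of signal gates and constants. The resulting block $V$ depends continuously on $w=(w_c)_c$.

Write $e^{-iv\boldsymbol t_c\cdot\boldsymbol\sigma}V(c+sv)=u_0I+i\boldsymbol u\cdot\boldsymbol\sigma$. Let $\mathcal J_c(w)\in\mathbb R^{240}$ be the coordinates of the Taylor polynomial of $\boldsymbol u\cdot\boldsymbol\sigma$ in the chosen basis. At a nonexceptional center,

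$$
\mathcal J_c(w)=w_c+O(|w_c|^2)+O(\Omega^{-1/2}).
$$

Fix a small absolute radius $r_0$. Map each $w_c$ to the projection of $w_c-\mathcal J_c(w)$ onto the ball of radius $r_0$. Brouwer's theorem gives a fixed point in the product of these balls.

We use this fixed point and define the exceptional set there. This is allowed because the estimates above hold for arbitrary random $\boldsymbol a_c$. At a nonexceptional center the projection is inactive, so $\mathcal J_c(w)=0$. Schwarz's lemma gives $|\boldsymbol u|\le C|v|^{80}$. Since $u_0$ is close to $1$, unitarity proves (a).

Property (b) follows by summing over the $O(\Omega)$ steering blocks. Property (c) follows from Cauchy's estimate, since each block varies by $O(\Omega^{-3/4})$ on a disk of radius $s$. Finally, add to the exceptional set the interval of radius $s$ around each exceptional center. Its expected length is $O(\Omega^{-95})+o(1)$ as $s\to0$. ∎

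### Proof, step 3: synthesis up to slow factors

Haah's theorem [17] states that an $SU(2)$-valued Laurent polynomial in $e^{iv}$, of definite parity and degree $k$, is a constant times $k$ factors $e^{iv\boldsymbol t\cdot\boldsymbol\sigma}$ with $|\boldsymbol t|=1$.

Suppose $e^{ia(v)}$ is uniformly within $\eta\le1$ of a trigonometric polynomial of degree $k$ in $2v$. Divide that polynomial by $1+\eta$, and complete it to an $SU(2)$ matrix by the Fejér–Riesz theorem. Haah's theorem gives

$$
e^{ia(v)Z}=\Gamma\prod_{j=1}^{2k}e^{iv\boldsymbol t_j\cdot\boldsymbol\sigma}+O(\sqrt\eta),\qquad\Gamma\in SU(2),\quad|\boldsymbol t_j|\in\{0,1\}.\tag{S15}
$$

If $a(0)=0$, we may take $\Gamma=I$.

**Lemma 7.** *Fix $0<\varepsilon<1/2$ and $K$, and let $M$ be large. Let $F:\Theta\to SU(2)$ be deterministic and constant on consecutive cells of length $\varepsilon/N$. Fix two partitions of $\Theta$ into intervals of length at most $K/N$. There is a block of at most $M/3$ layers, with length independent of $F$, and a perturbation $V$ of it such that*

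$$
\mathbb E|\delta\phi|^2\le C_{\varepsilon,K}/N,\qquad\mathbb E\int_\Theta\|V-\Gamma_LF\,\Gamma_R\|\,d\theta\le C\varepsilon .
$$

*Here $\Gamma_L,\Gamma_R$ are random $SU(2)$-valued functions, constant on the intervals of the first and second partition, respectively.*

*Proof.* Choose a large even $\Omega$, depending on $\varepsilon$ and $K$. Set

$$
m=\Omega^{32},\qquad\varrho=\varepsilon^4m/N,\qquad s=\Omega^{19}\varrho,\qquad s'=\Omega^{11}\varrho .
$$

Tile $\Theta$, apart from an end piece of vanishing length, by *patches* $\theta=c+\varrho\chi$ with $|\chi|\le1$.

*The program.* Interpolate the three Euler angles of $F$ linearly across a fraction $\varepsilon$ of each cell. This changes $F$ by $O(\varepsilon)$ in $L^1$ and makes the angles Lipschitz with constant $CN/\varepsilon^2$. On each patch, extend them $\pi$-periodically in $\chi$. Jackson's theorem at degree $\lfloor m/6\rfloor$ approximates their exponentials within $CN\varrho/(\varepsilon^2m)=C\varepsilon^2$. By Eq. (S15), the modified function satisfies

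$$
F=\Gamma_c\prod_{i=1}^me^{i\chi\boldsymbol t_{c,i}\cdot\boldsymbol\sigma}+O(\varepsilon)
$$

on the patch.

Take a smooth function $b$ supported in $[-1,1]$, with $b(\chi)=\chi$ on the *inner part* $|\chi|\le1-\varepsilon$. Put $v=(\theta-c)/s=\Omega^{-19}\chi$. By Jackson's theorem for smooth functions and Eq. (S15), the matrix $e^{ib(\chi)\boldsymbol t\cdot\boldsymbol\sigma}$ is a product of $\Omega^{20}$ signal gates in $v$, up to $\Omega^{-60}$ on $|v|\le1$. A *pulse* is the corresponding product of gadgets of unit $s$. A *scrambler* is a gadget of unit $s'$ with every $\boldsymbol t_c=0$.

Number the patches consecutively, and treat each residue class modulo $\Omega^{26}$ in a separate *round*. The centers in one round are $2\Omega^7s$ apart, as Lemma 6 requires. A round consists of the $m$ pulses for the vectors $\boldsymbol t_{c,i}$, each followed by a scrambler with the same centers. It ends with $\ell_0$ unperturbed layers. An unperturbed block of $\ell$ layers has a mean Bloch rotation of norm $|\cos2\theta|^{\ell-1}$, and we fix $\ell_0$ to make this at most $1/2$ on $\Theta$.

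There are at most $2\Omega^{78}$ gadgets. Their exceptional sets have total expected length $O(\Omega^{-12})$, and $\mathbb E|\delta\phi|^2\le C_\Omega/N$. The total depth is at most

$$
\Omega^{78}s^{-2}+\Omega^{58}s'^{-2}+\Omega^{26}\ell_0\le3\varepsilon^{-8}\Omega^{-24}M\le M/3 .
$$

Let $\theta$ be a nonexceptional point in the inner part of a patch. By Lemma 6(a), the pulses and scramblers of its own round multiply to $\Gamma_c^{-1}F+O(\varepsilon)$. Let $\Gamma_L$ be the product of the earlier rounds times $\Gamma_c^{-1}$, and let $\Gamma_R$ be the product of all later layers. Then $V=\Gamma_LF\Gamma_R+O(\varepsilon)$ at $\theta$. It remains to show that $\Gamma_L$ and $\Gamma_R$ vary slowly.

*The other rounds.* Fix $\theta$ in an inner part, and fix $\theta'$ with $|\theta'-\theta|\le K/N$. For large $\Omega$, both lie in the same patch. Call another round *near* if it has a center within $s/\Omega=\Omega^7s'$ of $\theta$, and *far* otherwise. There are $O(\Omega^{18})$ near rounds.

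In a near round, $b(\chi)=0$ and $|v|\le2/\Omega$ at both points. If neither point is exceptional, each pulse is therefore within $C\Omega^{-60}$ of $I$. Deleting all such pulses changes the products by $O(\Omega^{-2})$.

Next, replace each remaining gadget for which $\theta$ is exceptional by the constant $V^0(\theta)$. The modified gadgets are independent. They satisfy Lemma 6(c) between $\theta$ and $\theta'$, and the far scramblers satisfy Lemma 6(b) at $\theta$.

Group the modified product into independent factors $F_i$ as follows.

- Each near round is one factor. Its derivative is at most $m\Omega/s'+\ell_0\le2m\Omega^{-10}/\varrho$.
- In a far round, each pulse with its scrambler is one factor. Its derivative is at most $\Omega^{21}/s+\Omega/s'\le2\Omega^2/\varrho$.
- Each remaining block of $\ell_0$ layers is one factor, with derivative at most $\ell_0$.

Every factor has a mean Bloch rotation of norm at most $1/2$ between $\theta$ and $\theta'$. For the first and third kinds, this comes from the $\ell_0$ layers. For the second kind, the scrambler stays within $O(1/\Omega)$ of $V^0(\theta)$, whose mean rotation tends to zero with its length.

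Write $F_i'F_i^{-1}=i\boldsymbol u_i\cdot\boldsymbol\sigma$, and let $B_i$ be the bound on $|\boldsymbol u_i|$ just listed. The logarithmic derivative of the product is $\sum_i\operatorname{Ad}(F_1\cdots F_{i-1})\boldsymbol u_i$. By independence, the terms $i<j$ have expected inner product at most $B_iB_j2^{-(j-i-1)}$. Therefore

$$
\mathbb E\Big\|\Big(\prod_iF_i\Big)'\Big\|^2\le C\sum_iB_i^2\le\frac C{\varrho^2}\big(\Omega^{18}m^2\Omega^{-20}+\Omega^{26}m\,\Omega^4\big)\le\frac{Cm^2}{\Omega^2\varrho^2}=\frac{CN^2}{\varepsilon^8\Omega^2}.
$$

For $\Gamma=\Gamma_L$ or $\Gamma_R$, this gives

$$
\mathbb E\|\Gamma(\theta)-\Gamma(\theta')\|\le\frac{CK}{\varepsilon^4\Omega}+C\Omega^{-2}+2\,\mathbb P(\theta\text{ or }\theta'\text{ is exceptional}).
$$

On each interval of the prescribed partition, replace $\Gamma$ by its value at a uniformly chosen point. For large $\Omega$, the mean $L^1$ error is $O(\varepsilon)$. ∎

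### Proof, step 4: conclusion

Take $K$ from Lemma 5. Split the circuit as $U_LVU_R$, where $U_L$ has $\lfloor M/3\rfloor$ phases and $V$ is the block of Lemma 7 with $2K$ in place of $K$. The $K$-intervals of both outer parts have length at most $2K/N$. Use them as the two partitions.

Condition on the outer phases, and put $F_1=U_L^{-1}FU_R^{-1}$. Equation (S2) gives $\mathbb E\int\|F_1'\|\le C(B+1)N$. Sampling $F_1$ on cells of length $\varepsilon/N$ therefore costs at most $C(B+1)\varepsilon$ in mean $L^1$ norm. Lemma 7 then makes $V$ close to $\Gamma_LF_1\Gamma_R$.

Lemma 5 replaces $U_R$ by approximately $\Gamma_R^{-1}U_R$. Every elementary gate is a symmetric matrix, so transposition only reverses the order of the phases. Applied to $U_L^{\mathsf T}$, the same lemma replaces $U_L$ by approximately $U_L\Gamma_L^{-1}$. The full circuit is then within $C(B+1)\varepsilon$ of

$$
U_L\Gamma_L^{-1}\cdot\Gamma_LF_1\Gamma_R\cdot\Gamma_R^{-1}U_R=F .
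$$

The phase change has expected squared norm $O(1/N)$, which means $\mathbb E|z|^2=O(N)$. By Markov's inequality, the auxiliary random points can be fixed at the cost of a factor $3$ in both bounds. Rescaling $\varepsilon$ proves Theorem 3. ∎

## S5. Generalization and limits

Let $z=\xi+\delta$, where $\xi$ is independent of $\psi$ and $\mathbb E|\delta|^2\le C_0N$. The phases $\psi+\xi/N$ are uniform, so Lemmas 2(b) and 4(b) apply with them as the base point. The oscillation of $g$ within distance $\kappa/N$ of $\theta$ is at most $2\sqrt{\kappa Y}$. Hence, for $0<\kappa\le1$,

$$
\mathbb E\int_\Theta\sup_{|\zeta|\le\kappa/N}|g(\theta+\zeta;z)-g(\theta;z)|\,d\theta\le C(C_0)\sqrt\kappa .\tag{S16}
$$

For $f\in\mathcal F_B$, the corresponding integral is at most $CB\kappa$.

*Proof of Theorem 1.* Put $e=g-f$ and $\epsilon_a=y_a-f(\theta_a)$. Then

$$
2L-\frac1n\sum_a\epsilon_a^2=\frac1n\sum_ae(\theta_a)^2-\frac2n\sum_ae(\theta_a)\epsilon_a .
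$$

For $n\ge CN/\kappa$, group the sampling intervals into $O(N/\kappa)$ cells of length at most $\kappa/N$. Replace $e$ by one of its values on each cell. By Eq. (S16), this changes $\mathcal R$ and both sums on the right by $O(\sqrt\kappa)$ in mean.

After the replacement, the first sum equals $\mathcal R$. The second is at most $(4/n)\sum_{\text{cells}}|\sum_{a\in\text{cell}}\epsilon_a|$ in absolute value, however $e$ depends on the labels. Since the $\epsilon_a$ are independent and centered,

$$
\mathbb E\Big|2L(z)-\frac1n\sum_a\epsilon_a^2-\mathcal R(z)\Big|\le C(C_0,B)\sqrt\kappa+C\sqrt{\frac N{\kappa n}} .\tag{S17}
$$

Apply Theorem 3 to $F=\exp\big(i\arccos[(1-\varepsilon')f]\,Z\big)$ with small $\varepsilon'$, noting that $\|F'\|\le|f'|/\sqrt{\varepsilon'}$. We obtain $z^\circ$ with $\mathbb E\mathcal R(z^\circ)\le\varepsilon/4$ and $\mathbb E|z^\circ|^2\le C_1N$, where $C_1$ depends only on $B$ and $\varepsilon$.

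Take $\lambda=\varepsilon/(4C_1)$. For suitable $\beta,T_0,d_0$, and $\tau$ uniform on $[0,T]$, Theorem 2 gives

$$
2\,\mathbb EL(z(\tau))\le2\,\mathbb EL(z^\circ)+\varepsilon/2 .
$$

Equation (S17) applies to $z^\circ$ with $\xi=0$, and to $z(\tau)$ by Eq. (S8). Choose $\kappa$ small and then $w_0$ large, so that each of the two errors is at most $\varepsilon/8$. Then $\mathbb E\mathcal R(z(\tau))\le\varepsilon$. ∎

*Proof of Proposition 4.* (a) Let $f(\theta)$ be $2n/|\Theta|$ times the distance from $\theta$ to the grid. Then $\int|f'|^2=4n^2/|\Theta|$, so both $f$ and $-f$ lie in $\mathcal F_B$. They give the same labels, and the mean of $f^2$ is $1/3$. Any estimator therefore has expected error at least $1/3$ on one of them.

(b) Equation (S8) holds for all $\beta$ and $n$. Interpolate $g$ linearly on an equally spaced mesh of width between $\kappa/(2N)$ and $\kappa/N$. The interpolant lies in $\mathcal F_{C/\kappa}$. By Eq. (S16), its expected squared distance from $g$ is at most $C_\lambda\sqrt\kappa$. Choose $\kappa$ small. ∎
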